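# THE COST OF AN ADMIXTURE FOR AN ARBITRARY ESTIMATOR OF A DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider independent observations of a two-component mixture with known concentrations $w_j$ and arbitrary component densities. Put $V=\sum_j(w_j-\bar w)^2$ if the admixture is unknown and $V=\sum_j w_j^2$ if it is known. We show that every estimator that uses $n$ pure observations and has $L_1$ risk $r(h)$ can be converted into an estimator from the mixed data with risk at most $C(r(h)+n/V+V^{-1/2})$ at every density $h$. Thus a minimax rate $n^{-a}$, $0<a\le1$, for pure samples yields the rate $V^{-a/(1+a)}$. For concentrations bounded away from one, neither the term $n/V$ nor this exponent can be improved in the worst case over models. If the ratio of the admixture density to the principal density is bounded, then the mean square error of every Hilbert space valued estimator is preserved, up to an exponentially small term, with $n$ proportional to $V$. The method is a thinning of the sample with complex probabilities.

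*2020 Mathematics Subject Classification.* Primary 62G07; Secondary 62C20.

*Key words and phrases.* Mixture with varying concentrations, minimax risk, random sieve, thinning, harmonic measure.

## 1. Introduction and survey of the literature

Suppose that a biochemical marker is measured for $N$ persons referred to a clinic with a suspected disease. No diagnosis has been confirmed, but the probability $w_j$ that person $j$ has the disease is known. The measurement $\xi_j$ then has the density

$$w_jh_1(x)+(1-w_j)h_2(x),\tag{1}$$

where $h_1$ corresponds to the disease and $h_2$ to the admixture of other persons.

Suppose also that the clinic has a good procedure $T$ for estimating $h_1$ from $n$ confirmed cases. It may exploit smoothness, shape, the geometry of the support, or a structure that nobody has described explicitly. Can $T$ be used for the data (1), and how much accuracy is lost?

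Lodatko and Maĭboroda [8] distinguish three situations:

1. $h_2$ is completely unknown;
2. $h_2$ is known;
3. $h_2$ is known up to a parameter.

They prove the consistency of maximum likelihood histograms for densities bounded away from zero and infinity, and they ask for sharper rates and for results on small samples. We study these questions for an arbitrary model of $h_1$ and an arbitrary procedure $T$. Our bounds are nonasymptotic. The upper bounds for the first situation also apply to the third.

The answer depends on the number $V$ defined in (2) below, which is of order $N$ under the assumptions of [8]. If $n$ pure observations give $L_1$ error $\varepsilon$, then $V\ge n/\varepsilon+1/\varepsilon^2$ suffices for error $C\varepsilon$, whatever the admixture is. For concentrations bounded away from one, the factor $1/\varepsilon$ is necessary for some models. The loss is caused by the part of the admixture that lies where $h_1$ is small. When $h_2/h_1$ is bounded, only a constant factor in the sample size is lost.

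Section 2 contains the construction, Section 3 the statements, and Section 4 the proofs.

The weighted empirical measures used for mixtures with varying concentrations are described in [9]. Kernel estimators are studied in [14] and smoothed likelihood estimators in [17]. Minimax rates over smoothness classes for a related demixing problem are obtained in [4]. Each of these works treats particular estimators or particular classes.

The closest result for arbitrary classes that we know is due to Ben-David, Bie, Kamath, and Lechner [1]; see also [6]. They prove that a class learnable from pure data is learnable under additive contamination, up to an error proportional to the contamination level. They apply $T$ to all subsets of a subsample and select one of the outputs. For the data (1) with $V$ of order $N$, this method needs $n/\varepsilon^2$ observations and gives the exponent $a/(1+2a)$. We replace these by the optimal values $n/\varepsilon$ and $a/(1+a)$.

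Several of our tools are borrowed.

- The selection step is a penalized form of the minimum distance method [16, 3].
- Signed kernels are used to compare statistical models in [7].
- Generating functions at complex points, bounded from below by complex analysis, are used for trace reconstruction in [2, 12].
- Theorem 3.2 is of the same nature as the $\chi^2$ criterion for the "less noisy" ordering of channels [10].
- Lemma 4.4 is the Halász–Montgomery argument [11].

The main new device is a choice of random phases under which the admixture cannot decrease the expected logarithm of the thinned statistic (Lemma 4.3).

## 2. The setting of the problem

Let $\mu$ be a $\sigma$-finite measure on a space $\mathcal X$ with a countably generated $\sigma$-algebra. The set $\mathcal D$ of probability densities with respect to $\mu$ is separable in the $L_1$ norm. We observe independent variables $\Xi_N=(\xi_1,\dots,\xi_N)$ with densities (1), where $h_1,h_2\in\mathcal D$ and the numbers $w_j\in[0,1]$ are known. Let $\bar w$ be their mean and put

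$$V=\sum_{j=1}^N(w_j-\bar w)^2\ \text{ if } h_2\text{ is unknown},\qquad V=\sum_{j=1}^Nw_j^2\ \text{ if } h_2\text{ is known}.\tag{2}$$

The part of the admixture that is not dominated by the principal component is measured by

$$\Delta(\rho)=\int(h_2-\rho h_1)_+\,d\mu\le1 .$$

Let $\zeta_1,\zeta_2,\dots$ be a pure sample, that is, independent variables with density $h_1$. An estimator for pure samples of size $n$ is a measurable map $T:\mathcal X^n\to\mathcal D$. Its risk is

$$r(T,h_1)=\mathsf E\|T(\zeta_1,\dots,\zeta_n)-h_1\|_1 .$$

We extend $T$ to all finite sequences: it uses the first $n$ terms if there are that many, and returns a fixed density otherwise. Estimators based on $\Xi_N$ may use auxiliary randomization.

Assume that $V\ge288$ and put $W=V/16$. The estimator is constructed in four steps.

**Step 1. Signed observations.** A *signed observation of strength* $\gamma\in[0,1]$ is a random pair $(X,s)\in\mathcal X\times\{-1,1\}$ such that

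$$\mathsf E\,s\,\mathbb 1\{X\in A\}=\gamma\int_Ah_1\,d\mu\quad\text{for all measurable }A.\tag{3}$$

Take two observations with concentrations $w\ge w'$. With probability $(1-w')/(2-w-w')$, output the first one with the sign $+1$. Otherwise output the second one with the sign $-1$. The terms containing $h_2$ cancel, and (3) holds with

$$\gamma=\frac{w-w'}{2-w-w'}\ge\frac{w-w'}2 .$$

If $w=w'=1$, output the first observation with the sign $+1$; then $\gamma=1$.

If $h_2$ is known, pair each $\xi_j$ with a simulated observation from $h_2$. If it is unknown, pair the upper half of the ordered concentrations with the lower half, omitting the middle one for odd $N$. If $w_*$ is a median, then $(w-w')^2\ge(w-w_*)^2+(w'-w_*)^2$ for each pair. In both cases we obtain independent signed observations with $\sum\gamma_i^2\ge V/4$.

Divide them into two groups, each with $\sum\gamma_i^2\ge(V/4-1)/2\ge W$. Replacing a sign by an independent fair sign with some probability reduces its strength. We may therefore assume that $\sum\gamma_i^2=W$ in each group. The density $q_i$ of $X_i$ is a convex combination of $h_1$ and $h_2$.

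**Step 2. Complex thinning.** Let $(X_i,s_i)$, $1\le i\le L$, be the first group. On the unit circle with normalized arc length, consider the Poisson kernel of the point $1/3$,

$$P(\omega)=\frac{8/9}{|\omega-1/3|^2}\le2 .$$

Given the signed observations, draw independent phases $\omega_i$ with density $P$ if $s_i=1$ and with density $2-P$ if $s_i=-1$.

For an integer $1\le n\le W/18$, put

$$\rho=\frac W{18n}=\frac V{288n}\ge1,\qquad t_i=\frac{6n\gamma_i}W\le\frac13,\qquad \pi_i=\frac{\gamma_it_i}3,\qquad B_i=t_i\omega_i .$$

Then

$$\sum_i\pi_i=2n,\qquad\sum_it_i^2=\frac{36n^2}W,\qquad\rho\,t_i^2=\pi_i.\tag{4}$$

Let $F$ be a function on finite sequences with values in a separable complex Hilbert space. Define

$$S(F)=\sum_{I\subset\{1,\dots,L\}}\ \prod_{i\in I}B_i\prod_{i\notin I}(1-B_i)\,F(X_I),\tag{5}$$

where $X_I$ lists the $X_i$, $i\in I$, in increasing order of $i$. Formally, (5) is the mean of $F$ when $X_i$ is retained with the "probability" $B_i$.

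**Step 3. A random sieve.** The distance $\|g-g'\|_1$ is the squared $L_2$ distance between the indicators of the subgraphs of $g$ and $g'$. Gaussian kernels on a Hilbert space are positive definite [13]. Hence, for every $\lambda>0$, there is a continuous map $\phi_\lambda$ of $\mathcal D$ into a separable Hilbert space such that

$$\langle\phi_\lambda(g),\phi_\lambda(g')\rangle=e^{-\lambda\|g-g'\|_1}.$$

Let $T_1,\dots,T_J$ be estimators for pure samples of sizes $n_1,\dots,n_J\le W/18$. For $\alpha\le J$ and integers $l,k\ge1$, put $\lambda=2^l\sqrt W$. Compute $S=S(\phi_\lambda\circ T_\alpha)$ with $n=n_\alpha$, and consider the open set

$$O_{\alpha lk}=\{g\in\mathcal D:\ |\langle S,\phi_\lambda(g)\rangle|>e^{-k}\|S\|\}.$$

Go through a fixed dense sequence in $\mathcal D$. Keep a term if it belongs to $O_{\alpha lk}$ and lies at distance at least $(2k+1)/\lambda$ from all terms kept earlier. Denote the resulting set by $\mathcal N_{\alpha lk}$, and give each of its elements the complexity

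$$c(g)=3k+l+\ln(2J).$$

The sieve $\mathcal N$ is the disjoint union of all these sets, enumerated in a fixed order.

**Step 4. Selection.** Using the second group of signed observations, put

$$\hat H(A)=\frac1W\sum_i\gamma_is_i\mathbb 1\{X_i\in A\},\qquad p(g)=\sqrt{2c(g)/W}.$$

If $g$ precedes or equals $g'$ in $\mathcal N$, let $A_{gg'}=A_{g'g}=\{x:g(x)>g'(x)\}$. Define

$$D(g)=\sup_{g'\in\mathcal N}\Big\{\Big|\int_{A_{gg'}}g\,d\mu-\hat H(A_{gg'})\Big|-p(g')\Big\}.$$

The estimator $\hat h$ is the first element of $\mathcal N$ at which $D+p$ is within $W^{-1/2}$ of its infimum. The proof shows that $\mathcal N$ is nonempty almost surely.

## 3. Main results

Throughout, $C$ denotes an absolute constant. Each result covers both cases in (2), with the corresponding value of $V$.

**Theorem 3.1.** *Let $T_1,\dots,T_J$ be arbitrary estimators for pure samples of sizes $1\le n_1,\dots,n_J\le V/288$. There is an estimator $\hat h$ based on $\Xi_N$ such that, for all $h_1,h_2\in\mathcal D$,*

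$$\mathsf E\|\hat h-h_1\|_1\le C\min_{\alpha\le J}\left\{r(T_\alpha,h_1)+\frac{n_\alpha}V\sqrt{\Delta\Big(\frac V{288\,n_\alpha}\Big)}\right\}+C\sqrt{\frac{\ln(2J)}V}.\tag{6}$$

In particular, for a single estimator $T$ and any $n$,

$$\mathsf E\|\hat h-h_1\|_1\le C\big(r(T,h_1)+n/V+V^{-1/2}\big).\tag{7}$$

For $n>V/288$ this is trivial, since the loss never exceeds 2. Both bounds hold at each $h_1$ separately, so they also transfer adaptive risk bounds for $T$.

If the admixture is dominated by the principal component, the first two steps of the construction suffice, and they apply to any estimation problem with a quadratic loss.

**Theorem 3.2.** *Let $1\le n\le V/288$, and let $T$ be a measurable map of $\mathcal X^n$ into a separable real Hilbert space. There is a statistic $\hat\theta$ based on $\Xi_N$ with the following property. For all $h_1,h_2\in\mathcal D$ with $h_2\le\frac V{288n}h_1$ almost everywhere, and for every vector $\theta$,*

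$$\mathsf E\|\hat\theta-\theta\|^2\le\mathsf E\|T(\zeta_1,\dots,\zeta_n)-\theta\|^2+e^{-n/4}\|\theta\|^2 .$$

Here $\theta$ may be the density itself or any linear or nonlinear functional of it.

For $\mathcal F\subset\mathcal D$, let $R_m(\mathcal F)=\inf_T\sup_{h\in\mathcal F}r(T,h)$ be the minimax risk for pure samples of size $m$. The next result concerns the second term in (6).

**Theorem 3.3.** *Let $0<\kappa<1$ and $0<\eta\le1$. Let positive numbers $n$ and $\bar V$ satisfy*

$$n\le\kappa\bar V/4,\qquad\delta:=\sqrt\eta\,n/\bar V\ge\bar V^{-1/2}.$$

*There is a finite class $\mathcal F$ of Lebesgue densities on $[0,2)$, depending only on these numbers, such that:*

1. *$R_m(\mathcal F)\le2\delta\exp(-\kappa^3m/(65n))$ for all $m\ge1$;*
2. *if $\max_jw_j\le1-\kappa$ and $V\le\bar V$, then every estimator based on $\Xi_N$ has $L_1$ risk at least $\delta/4$ at some pair $(h_1,h_2)$ with $h_1\in\mathcal F$ and $\Delta(3)\le\eta$. In the case of a known admixture, $h_2$ is one fixed density.*

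Take $m$ to be a large constant multiple of $n$. Then $R_m(\mathcal F)$ is an arbitrarily small fraction of $\delta$, while the risk for the mixed data remains of order $\sqrt\eta\,m/\bar V$. So the second term in (6) has the right order in all three of its arguments, in the range covered by Theorem 3.3.

Let $R^w(\mathcal F)$ be the minimax $L_1$ risk for the data $\Xi_N$ over $h_1\in\mathcal F$ and $h_2\in\mathcal D$. In the case of a known admixture, the estimator may depend on $h_2$.

**Corollary 3.4.** *Let $0<a\le1$.*

1. *If $R_m(\mathcal F)\le Am^{-a}$ for all $m$, then $R^w(\mathcal F)\le C(1+A)V^{-a/(1+a)}$ for all concentrations with $V>0$.*
2. *For every $\kappa\in(0,1)$ there is a class $\mathcal F$ of densities on $[0,1]$ such that $R_m(\mathcal F)\le130\kappa^{-3}m^{-a}$ for all $m$, and $R^w(\mathcal F)\ge V^{-a/(1+a)}/8$ whenever $\max_jw_j\le1-\kappa$ and $V\ge V_0(a,\kappa)$.*

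Finally, consider the assumptions of [8]. We write $R_{m,2}$ and $R^w_2$ for the minimax risks under the squared $L_2[0,1]$ loss, with admixture densities bounded by $U$.

**Corollary 3.5.** *Let $\mathcal F$ be any class of densities on $[0,1]$ with values in $[u,U]$, $u>0$. Let $V\ge cN$ and $n=\lfloor cuN/(288U)\rfloor\ge1$. Then*

$$R_{N,2}(\mathcal F)\le R^w_2(\mathcal F)\le R_{n,2}(\mathcal F)+Ue^{-n/4}.$$

Thus, under these assumptions, every model with a polynomial minimax rate has the same rate for pure and for mixed data. For Hölder classes of order $\beta$ this is the familiar $L_2$ rate $N^{-\beta/(2\beta+1)}$, whereas the bound of [8] allows only exponents below $\beta/(4\beta+1)$.

## 4. Proofs of theorems

In the first three lemmas $n$ is fixed and $\Delta=\Delta(\rho)$. Let $\nu$ be a sum of independent Bernoulli variables with means $\pi_i$, independent of the pure sample. Put $\mathbf Z=(\zeta_1,\dots,\zeta_\nu)$. Since $\mathsf E\nu=2n$, the Chernoff inequality gives

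$$\mathsf P\{\nu<n\}\le e^{-n/4}.\tag{8}$$

**Lemma 4.1.** *On an extension of the probability space there are variables $Y_i\in\{0,1\}$ such that the triples $(X_i,Y_i,\omega_i)$ are independent and:*

1. *$\mathsf P\{Y_i=1\}=\gamma_i$, and $X_i$ has density $h_1$ given $Y_i=1$;*
2. *given $(X_i,Y_i)$, the phase $\omega_i$ has density $P$ if $Y_i=1$ and is uniform if $Y_i=0$.*

*In particular, $\mathsf E\,B_if(X_i)=\pi_i\int fh_1\,d\mu$ whenever $f(X_i)$ is integrable.*

*Proof.* Let $q_i^\pm$ be the densities of the measures $\mathsf P\{X_i\in\cdot\,,\ s_i=\pm1\}$. By (3), $q_i^+=q_i^-+\gamma_ih_1$. Put $Y_i=0$ if $s_i=-1$. If $s_i=1$, put $Y_i=1$ with probability $\gamma_ih_1(X_i)/q_i^+(X_i)$, independently of the phase. This proves the first assertion.

On the event $\{Y_i=0\}$, both signs occur with the same density $q_i^-$. So the sign is fair given $X_i$ and $Y_i=0$, and the phase has density $\frac12P+\frac12(2-P)=1$. On the event $\{Y_i=1\}$ we have $s_i=1$. This proves the second assertion.

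The mean of $\omega$ under $P$ is $1/3$. Hence $\mathsf E(B_i\mid X_i,Y_i)=t_iY_i/3$, which gives the last formula. $\square$

**Lemma 4.2.**

1. *If $\|F\|\le1$, then $\mathsf E\|S(F)\|^2\le\exp(144\,\Delta n^2/W)$.*
2. *If $\Delta=0$ and $\mathsf E\|F(\zeta_1,\dots,\zeta_k)\|^2<\infty$ for all $k$, then $\mathsf E\|S(F)\|^2\le\mathsf E\|F(\mathbf Z)\|^2$.*

*Proof.* Write $x\mathbf y$ for the sequence $\mathbf y$ preceded by $x$. Put $F_0=F$ and

$$F_i(\mathbf y)=(1-B_i)F_{i-1}(\mathbf y)+B_iF_{i-1}(X_i\mathbf y).$$

Then $S(F)=F_L(\varnothing)$, and $F_{i-1}$ is independent of $(X_i,B_i)$.

Let $b=(h_2-\rho h_1)_+$. Both $h_1$ and $h_2$ are at most $\rho h_1+b$, and hence so is $q_i$. By (4),

$$t_i^2q_i\le\pi_ih_1+t_i^2b.$$

Condition on $F_{i-1}$, and put $v=F_{i-1}(\mathbf y)$ and $d(x)=F_{i-1}(x\mathbf y)-v$. By Lemma 4.1 and the equality $|B_i|=t_i$,

$$\begin{aligned}\mathsf E\|v+B_id(X_i)\|^2&=\|v\|^2+2\pi_i\int\operatorname{Re}\langle d,v\rangle h_1\,d\mu+t_i^2\int\|d\|^2q_i\,d\mu\\&\le(1-\pi_i)\|v\|^2+\pi_i\int\|v+d\|^2h_1\,d\mu+t_i^2\int\|d\|^2b\,d\mu .\end{aligned}$$

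Therefore the functions $f_i(\mathbf y)=\mathsf E\|F_i(\mathbf y)\|^2$ satisfy

$$f_i(\mathbf y)\le(1-\pi_i)f_{i-1}(\mathbf y)+\pi_i\int f_{i-1}(x\mathbf y)h_1(x)\,\mu(dx)+4t_i^2\Delta\sup f_{i-1}.\tag{9}$$

In the first case, $\sup f_i\le(1+4t_i^2\Delta)\sup f_{i-1}$, and (4) completes the proof.

In the second case $b=0$, so the last term in (9) is absent. By induction, all the integrals are finite for almost all pure sequences $\mathbf y$. The first two terms describe the addition of one pure observation with probability $\pi_i$. Iterating (9) gives $f_L(\varnothing)\le\mathsf E\|F(\mathbf Z)\|^2$. $\square$

The next bound does not depend on the admixture at all.

**Lemma 4.3.** *If $F$ takes values in a compact subset of $(0,\infty)$, then*

$$\mathsf E\ln|S(F)|\ge\mathsf E\ln F(\mathbf Z).$$

*Proof.* Condition on all $(X_i,Y_i)$. Then $S(F)=G(\omega_1,\dots,\omega_L)$, where

$$G(z)=\sum_I\prod_{i\in I}t_iz_i\prod_{i\notin I}(1-t_iz_i)\,F(X_I)$$

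is affine in each variable.

For complex $a$ and $b$, the function $\ln|a+bz|$ is subharmonic or identically $-\infty$. Its value at a point of the open unit disk is therefore at most its Poisson integral at that point. By Lemma 4.1, the density of $\omega_i$ is the Poisson kernel of the point $Y_i/3$. Thus

$$\mathsf E\big(\ln|a+b\omega_i|\ \big|\ X_i,Y_i\big)\ge\ln|a+bY_i/3|.$$

Apply this to one variable at a time. Fubini's theorem applies because $\ln|G|$ is bounded above on the closed unit polydisk. We obtain

$$\mathsf E\big(\ln|S(F)|\ \big|\ (X_i,Y_i)_{i\le L}\big)\ge\ln|G(Y_1/3,\dots,Y_L/3)|.$$

The numbers $t_iY_i/3$ are true probabilities. So $G(Y_1/3,\dots,Y_L/3)$ is the conditional mean of $F(X_I)$ for a random set $I$ that contains each $i$ independently with probability $t_iY_i/3$. By Jensen's inequality, its logarithm is at least the conditional mean of $\ln F(X_I)$.

Unconditionally, $I$ contains each $i$ independently with probability $\pi_i$. Given $I$, the variables $X_i$, $i\in I$, are independent with density $h_1$. Hence $X_I$ has the distribution of $\mathbf Z$. $\square$

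**Lemma 4.4.** *The set $\mathcal N_{\alpha lk}$ has at most $2e^{2k}$ elements, and every $g\in O_{\alpha lk}$ is within distance $(2k+1)/\lambda$ of it. Moreover, $\sum_{g\in\mathcal N}e^{-c(g)}\le1$.*

*Proof.* Let $g_1,\dots,g_M$ be distinct elements of $\mathcal N_{\alpha lk}$. Their existence implies $S\ne0$. Choose complex numbers $u_j$ of modulus one such that $\langle S,u_j\phi_\lambda(g_j)\rangle>0$. By the Cauchy–Schwarz inequality,

$$M^2e^{-2k}\le\Big\|\sum_ju_j\phi_\lambda(g_j)\Big\|^2\le M+M^2e^{-2k-1}.$$

Thus $M\le e^{2k}/(1-e^{-1})\le2e^{2k}$.

Every term of the dense sequence that belongs to $O_{\alpha lk}$ is within $(2k+1)/\lambda$ of $\mathcal N_{\alpha lk}$. These terms are dense in the open set $O_{\alpha lk}$, which proves the covering property. Finally,

$$\sum_{g\in\mathcal N}e^{-c(g)}\le\sum_{l,k\ge1}e^{-k-l}\le1.\qquad\square$$

**Lemma 4.5.** *Conditionally on a nonempty sieve $\mathcal N$,*

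$$\mathsf E\big(\|\hat h-h_1\|_1\ \big|\ \mathcal N\big)\le\inf_{g\in\mathcal N}\Big\{3\|g-h_1\|_1+12\sqrt{c(g)/W}\Big\}+13W^{-1/2}.$$

*Proof.* The second group is independent of $\mathcal N$. Put $H(A)=\int_Ah_1\,d\mu$. By (3) and Hoeffding's inequality [5],

$$\mathsf P\{|\hat H(A)-H(A)|>t\}\le2e^{-Wt^2/2}.$$

Let

$$\Gamma=\sup_{g,g'\in\mathcal N}\big(|\hat H(A_{gg'})-H(A_{gg'})|-p(g)-p(g')\big)_+ .$$

Since $W(p(g)+p(g')+t)^2/2\ge c(g)+c(g')+Wt^2/2$, Lemma 4.4 gives $\mathsf P\{\Gamma>t\}\le2e^{-Wt^2/2}$. Hence $\mathsf E\Gamma\le\sqrt{2\pi/W}$.

Fix $g\in\mathcal N$. By the definition of $\Gamma$,

$$D(g)\le\tfrac12\|g-h_1\|_1+p(g)+\Gamma .$$

The integrals of $\hat h$ and $g$ over $A_{\hat hg}$ differ by $\frac12\|\hat h-g\|_1$. Comparing both with $\hat H(A_{\hat hg})$, we get

$$\tfrac12\|\hat h-g\|_1\le D(\hat h)+p(g)+D(g)+p(\hat h)\le2\big(D(g)+p(g)\big)+W^{-1/2}.$$

Therefore

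$$\|\hat h-h_1\|_1\le3\|g-h_1\|_1+8p(g)+4\Gamma+2W^{-1/2}.$$

It remains to take the expectation. $\square$

*Proof of Theorem 3.1.* If $W<400$, the bound is trivial for large $C$. Let $W\ge400$, so that $\lceil\sqrt W\rceil\le W/18$. If $n_\alpha<\sqrt W$, regard $T_\alpha$ as a function of $\lceil\sqrt W\rceil$ observations that ignores the additional ones. Its risk is unchanged, and the second term in (6) is then at most $CV^{-1/2}$. So we may assume that $n_\alpha\ge\sqrt W$ for all $\alpha$.

Fix $h_1$, $h_2$ and $\alpha$. Write $T=T_\alpha$ and $n=n_\alpha$, and put

$$\varepsilon=r(T,h_1)+\frac{n\sqrt\Delta}W+\frac8{\sqrt W}.$$

Since $2e^{-n/4}\le8/n\le8W^{-1/2}$, inequality (8) gives $\mathsf E\|T(\mathbf Z)-h_1\|_1\le\varepsilon$.

Choose $l\ge1$ such that $\lambda=2^l\sqrt W$ lies in $[W\varepsilon,2W\varepsilon)$. Then $l\le2^l\le2W\varepsilon^2$.

Let $S=S(\phi_\lambda\circ T)$. The number $\langle S,\phi_\lambda(h_1)\rangle$ is the statistic (5) for the function $\exp(-\lambda\|T-h_1\|_1)$, whose values lie in $[e^{-2\lambda},1]$. By Lemma 4.3,

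$$\mathsf E\ln|\langle S,\phi_\lambda(h_1)\rangle|\ge-\lambda\varepsilon\ge-2W\varepsilon^2 .$$

In particular, this inner product is nonzero almost surely. By Lemma 4.2 and Jensen's inequality,

$$\mathsf E\ln\|S\|\le72\,\Delta n^2/W\le72W\varepsilon^2 .$$

Consequently, the nonnegative random variable

$$\Lambda=\ln\frac{\|S\|}{|\langle S,\phi_\lambda(h_1)\rangle|}$$

satisfies $\mathsf E\Lambda\le74W\varepsilon^2$.

Put $k=\lfloor\Lambda\rfloor+1$. Then $h_1\in O_{\alpha lk}$ and $\mathsf Ek\le75W\varepsilon^2$. By Lemma 4.4, the sieve contains an element $g$ with $\|g-h_1\|_1\le(2k+1)/\lambda$ and $c(g)=3k+l+\ln(2J)$. For this element,

$$\mathsf E\|g-h_1\|_1\le151\varepsilon,\qquad\mathsf E\,c(g)\le227W\varepsilon^2+\ln(2J).$$

Lemma 4.5 and Jensen's inequality now give

$$\mathsf E\|\hat h-h_1\|_1\le C\varepsilon+C\sqrt{\ln(2J)/W}.$$

Since $\alpha$ is arbitrary and $W=V/16$, this proves (6). $\square$

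*Proof of Theorem 3.2.* Extend $T$ to finite sequences, with the value $0$ on sequences shorter than $n$. Let $\hat\theta$ be the real part of $S(T)$, computed in the complexification of the space. We may assume that the right-hand side of the asserted inequality is finite.

The coefficients in (5) sum to one, so $S(T)-\theta=S(T-\theta)$. By assumption, $\Delta=0$. Lemma 4.2 and (8) give

$$\mathsf E\|\hat\theta-\theta\|^2\le\mathsf E\|T(\mathbf Z)-\theta\|^2\le\mathsf E\|T(\zeta_1,\dots,\zeta_n)-\theta\|^2+e^{-n/4}\|\theta\|^2.\qquad\square$$

*Proof of Theorem 3.3.* Put $e_0=\delta\sqrt\eta$ and $K=\lceil64\bar V\delta^2/\kappa^3\rceil$. The assumptions imply

$$\delta\le\kappa/4,\qquad e_0\le\kappa\eta/4,\qquad K\le65\bar V\delta^2/\kappa^3 .$$

Divide each of the intervals $I_1=[0,1)$ and $I_2=[1,2)$ into $K$ equal cells. For $\sigma\in[-1,1]^K$, let $\psi_\sigma$ equal $\sigma_k$ on the left half and $-\sigma_k$ on the right half of the $k$th cell of either interval. Define

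$$f_\sigma=\begin{cases}(1-e_0)(1+\delta\psi_\sigma)&\text{on }I_1,\\e_0(1+\psi_\sigma)&\text{on }I_2,\end{cases}\qquad\mathcal F=\{f_\sigma:\sigma\in\{-1,1\}^K\}.$$

Then $\|f_\sigma-f_{\sigma'}\|_1=\delta'K^{-1}\sum_k|\sigma_k-\sigma'_k|$, where $\delta'=(1-e_0)\delta+e_0\in[\delta,2\delta]$.

A pure observation in the $k$th cell of $I_2$ determines $\sigma_k$. This cell has probability $e_0/K\ge\kappa^3/(65n)$. Estimate all undetermined coordinates by zero. The resulting risk for $m$ observations is $\delta'(1-e_0/K)^m$, which proves the first assertion.

For the second assertion, let $g_0=1-\eta/2$ on $I_1$ and $g_0=\eta/2$ on $I_2$. Put $\tau=0$ if the admixture is known and $\tau=\bar w/(1-\bar w)\le1/\kappa$ otherwise. To $h_1=f_\sigma$ we attach the admixture

$$h_2=g_\sigma:=g_0-\tau(f_\sigma-f_0).$$

We have $1/4\le g_\sigma\le5/4$ on $I_1$ and $g_\sigma\ge\eta/4$ on $I_2$, and $g_\sigma$ integrates to one. Since $f_\sigma\ge9/16$ on $I_1$, it follows that $\Delta(3)\le\int_{I_2}g_\sigma\,dx=\eta/2$.

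The density of $\xi_j$ equals

$$w_jf_0+(1-w_j)g_0+d_j(f_\sigma-f_0),\qquad d_j=w_j-\tau(1-w_j),$$

and it is at least $\kappa g_\sigma$. Here $d_j=w_j$ for a known admixture and $d_j=(w_j-\bar w)/(1-\bar w)$ for an unknown one. In both cases $\sum_jd_j^2\le\bar V/\kappa^2$.

Let $\sigma$ and $\sigma'$ differ in one coordinate. Bounding the Kullback–Leibler divergence of each observation by its $\chi^2$ divergence, we see that the divergence between the two laws of $\Xi_N$ is at most

$$\sum_j\frac{d_j^2}K\Big(\frac{4\delta^2}{\kappa/4}+\frac{4e_0^2}{\kappa\eta/4}\Big)\le\frac{32\bar V\delta^2}{\kappa^3K}\le\frac12 .$$

By Pinsker's inequality, their total variation distance is at most $1/2$.

We finish with Assouad's argument [15]. Let $\sigma$ be uniform on $\{-1,1\}^K$. Any estimator of $\sigma_k$ errs with probability at least $1/4$. Given an estimator $\hat h$, let $f_{\hat\sigma}$ be a nearest element of $\mathcal F$. Then

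$$\|\hat h-f_\sigma\|_1\ge\tfrac12\|f_{\hat\sigma}-f_\sigma\|_1=\frac{\delta'}K\,\#\{k:\hat\sigma_k\ne\sigma_k\}.$$

The average risk is therefore at least $\delta/4$. $\square$

*Proof of Corollary 3.4.* Put $n=\lfloor V^{1/(1+a)}/288\rfloor$. If $n=0$, the first assertion is trivial. Otherwise apply (7) to an almost minimax estimator for samples of size $n$, and note that $V^{-1/2}\le V^{-a/(1+a)}$.

For the second assertion, apply Theorem 3.3 with $\eta=1$, $\bar V=2^l$ and $n=\bar V^{1/(1+a)}$. Its assumptions hold for all large $l$, with $\delta=n^{-a}$. Transfer the $l$th class to the interval $[2^{-l},2^{-l+1})$ by an affine map, which preserves $L_1$ distances. Let $\mathcal F$ be the union of these classes.

A single pure observation identifies $l$. Since $x^ae^{-bx}\le1/b$ for $x>0$ and $0<b\le1$, we obtain

$$R_m(\mathcal F)\le\sup_{n>0}2n^{-a}e^{-\kappa^3m/(65n)}\le130\kappa^{-3}m^{-a}.$$

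For the lower bound, choose $l$ with $V\le2^l<2V$ and use the second assertion of Theorem 3.3. $\square$

*Proof of Corollary 3.5.* For a fixed admixture, $\Xi_N$ can be simulated from $N$ pure observations. Averaging an estimator over the simulation does not increase a convex risk. This gives the left inequality.

For the right inequality, note that $h_2\le(U/u)h_1\le\frac V{288n}h_1$ and $\|h_1\|_2^2\le U$. Apply Theorem 3.2 in $L_2[0,1]$, with $\theta=h_1$, to an almost minimax estimator. $\square$

## 5. Concluding remarks

We have determined the largest loss of $L_1$ accuracy that an admixture can cause when the concentrations are bounded away from one and the pure-sample rate is $n^{-a}$, $0<a\le1$. The optimality is a worst-case statement over models, and a particular model may lose less.

The proof of (7) uses only the identity (3). Indeed, in Lemma 4.2 one may take $b=q_i$ and $\Delta=1$. So (7) holds for any independent signed observations, with $\sum\gamma_i^2$ in place of $V$.

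This covers mixtures of $M$ components whose concentration vectors satisfy $\sum_j\mathbf w_j\mathbf w_j^{\mathsf T}\succeq cN\mathbb I$. As long as at most $cN/2$ indices have been used, the Cauchy–Binet formula provides $M$ unused vectors whose determinant is at least $(c/2)^{M/2}$ in modulus. Solve $\sum a_j\mathbf w_j=(1,0,\dots,0)^{\mathsf T}$ on this block, and output $(\xi_j,\operatorname{sign}a_j)$ with probability proportional to $|a_j|$. By Cramer's rule, this signed observation has strength $1/\sum|a_j|\ge(c/2)^{M/2}/M$. Hence (7) holds with $V$ of order $N$ and a constant depending on $c$ and $M$.

Our estimator is not computationally efficient, since (5) has exponentially many terms, and we have not tried to reduce the constants. The sharp bound for concentrations approaching one remains open.
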